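\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{indentfirst}
\begin{document}

\begin{center}
EXACTLY EXPONENTIAL AND OTHER PRESCRIBED LIFETIMES OF A SYSTEM
WITH $N$ ELEMENTS AND ONE REPAIRING DEVICE UNDER FAST REPAIR
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Annotation.} A cold standby system with $n\geq 2$ identical elements, general working time and one exponential repairing device has an asymptotically exponential lifetime when repair is fast. We ask which lifetime distributions it can have exactly. For given $n$ and repair rate, we prove that the lifetime distribution determines the working time distribution. A distribution $H$ with $H(t)\sim\lambda t$ at zero, $\lambda>0$, can be obtained as the exact lifetime of an initially intact system at every sufficiently large repair rate if and only if it is geometrically infinitely divisible. Here the working time distribution is chosen for each rate. In particular, for every $n$ the exponential law is attained at a finite repair rate. For $n=2$ neither the condition at zero nor fast repair is needed for attainment.

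\section{Introduction}

We study a classical model of reliability theory [1]. One of $n$ identical elements works and the other operable ones wait in cold reserve. Broken elements are restored in turn by a single device at the exponential rate $\mu$. The working time has an arbitrary distribution $G$, and the lifetime $\tau$ ends when no operable element is left.

The direct problem, from $G$ to $\tau$, is well understood. The lifetime is the first overflow time of a finite $GI/M/1$ queue, and its transform can be computed, see [2], [3]. Golovastova [4] showed that for a fixed $G$ the normalized lifetime converges to an exponential law as $\mu\to\infty$. Other limits appear when $G$ varies or has infinite mean. They were studied by Soloviev [5] for two elements and by Kovalenko [6] for thinned renewal flows. These limits are geometrically infinitely divisible in the sense of Klebanov, Maniya and Melamed [7]: for every $p\in(0,1)$ such a law is the law of a sum of independent identically distributed terms, whose number is independent of them and geometric with mean $1/p$.

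The limit in [4] has the same form for every $G$, which suggests two questions in the opposite direction. Is any information about $G$ lost at a finite repair rate? And is there a $G$ for which the exponential approximation has no error at all?

We show that the answer to the first question is always no. The answer to the second is yes for every $n$, if the system starts intact and repair is fast enough. Under the same conditions every geometrically infinitely divisible law with a finite positive initial failure rate is attained exactly. A limit theorem does not give this, since one has to solve a nonlinear differential-difference equation for the transform of $G$ and then prove that the solution comes from a positive measure. Identification problems have been studied for systems without repair, for example in [8], but we know of no earlier treatment of these two questions for the present model.

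\section{Model description}

Let $n\geq2$ and $m=n-1$. All working and repair times are independent. The distribution $G$ is any probability law on $(0,\infty)$; we assume neither continuity nor moments. For $0\le j\le m$ let $\tau_j$ be the lifetime of the system when an element starts to work and $j$ elements are broken. Put
$$
g(s)=\int_0^\infty e^{-sx}\,dG(x),\qquad \varphi_j(s)=Ee^{-s\tau_j},\qquad \varphi_n(s)=1 .
$$
A hat denotes the Laplace transform of a function or a measure on $(0,\infty)$.

\medskip
\textbf{Theorem 1.} \emph{Fix $n\ge2$, $\mu>0$ and $0\le j\le n-1$. Then different distributions $G$ give different distributions of $\tau_j$.}
\medskip

A Bernstein function is a function of the form
$$
c+d\,s+\int_{(0,\infty)}(1-e^{-st})\,\Pi(dt),\qquad c,d\ge0,\quad \Pi\ge0,\quad \int\min(1,t)\,\Pi(dt)<\infty .
\eqno(1)
$$
We use two standard facts [9, Ch.~3]. A finite pointwise limit of Bernstein functions on $(0,\infty)$ is a Bernstein function. If $v$ is a Bernstein function with $v(0+)=0$ and $v(\infty)=\infty$, then $1/(1+v)$ is the transform of a probability law on $(0,\infty)$.

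Let $H$ be a distribution on $(0,\infty)$ with transform $\varphi$, and put $\Psi=1/\varphi-1$. We write $H\in\mathcal K$ if $\Psi$ is a Bernstein function. By [7], $\mathcal K$ is the class of geometrically infinitely divisible laws on $(0,\infty)$. It contains the exponential laws and their mixtures. We call $H$ \emph{attainable at rate $\mu$} if, at this repair rate, $\tau_0$ has the distribution $H$ for some $G$.

\medskip
\textbf{Theorem 2.} \emph{Fix $n\ge2$ and a distribution $H$ on $(0,\infty)$.}

(a) \emph{If $H$ is attainable at an unbounded set of rates $\mu$, then $H\in\mathcal K$.}

(b) \emph{If $n=2$ and $H\in\mathcal K$, then $H$ is attainable at every rate $\mu>0$.}

(c) \emph{If $H\in\mathcal K$ and}
$$
H(t)\sim\lambda t\quad\text{as } t\to0,\qquad 0<\lambda<\infty,
\eqno(2)
$$
\emph{then $H$ is attainable at every sufficiently large rate $\mu$.}
\medskip

Thus the lifetime distribution determines $G$ when $n$ and $\mu$ are known, but in general it determines neither $n$ nor $\mu$. In Theorem 2 the distribution $G$ depends on $\mu$. We shall see in Section 5 that the fast repair condition of [4], namely $\varepsilon=g(\mu)\to0$, then holds automatically as $\mu\to\infty$.

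To describe the exponential case, define a function $h$ by
$$
\hat h(s)=s^{-1/n}e^{\hat\ell(s)},\qquad \ell(x)=\frac mn\cdot\frac{e^x-1}{x(e^x+m)} .
\eqno(3)
$$
In Section 7 we check that $h$ is continuous and positive, that $h(x)\sim x^{1/n-1}/\Gamma(1/n)$ at zero, and that $h$ has a limit $h_\infty\in(0,\infty)$ at infinity.

\medskip
\textbf{Theorem 3.} \emph{For every $n\ge2$ there is a constant $C_n$ such that the following holds when $\mu/\lambda\ge C_n$.}

(a) \emph{There is exactly one $G$ for which $P(\tau_0>t)=e^{-\lambda t}$ for all $t\ge0$. It has a density, and as $\mu/\lambda\to\infty$, uniformly in $t>0$,}
$$
G'(t)=(1+o(1))\,\vartheta e^{-\vartheta t}\,\frac{h(\mu t)}{h_\infty}
\quad\text{with some }\ \vartheta\sim h_\infty(\lambda\mu^{n-1})^{1/n}.
\eqno(4)
$$

(b) \emph{If $2\le j\le n-1$, there is no $G$ for which $P(\tau_j>t)=e^{-\lambda t}$ for all $t\geq 0$.}
\medskip

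By (4), the required element is nearly exponential, with an excess of early failures on the time scale of one repair.

For $n\ge3$ we do not settle whether (2) and the largeness of $\mu$ can be dropped from Theorem 2(c), or whether $\tau_1$ can be exactly exponential.

\section{Equations for the lifetime distribution}

During one working period the number of broken elements is a pure death process on $\{0,\dots,m\}$. Its generator $A$ has $A_{i,i-1}=-A_{ii}=\mu$ for $i\ge1$ and no other nonzero entries. Conditioning on the first working period gives, for $s>0$,
$$
\varphi_i(s)=\sum_{l=0}^iK_{il}(s)\varphi_{l+1}(s),\quad 0\le i\le m,\qquad K(s)=\int_0^\infty e^{-sx}e^{xA}\,dG(x).
\eqno(5)
$$
Written out, this is the linear system of [4]:
$$
\varphi_i=g\varphi_1+\sum_{k=0}^{i-1}g_k\,(\varphi_{i+1-k}-\varphi_1),\qquad
g_k(s)=\int_0^\infty e^{-(s+\mu)x}\frac{(\mu x)^k}{k!}\,dG(x).
\eqno(6)
$$
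From one failure to the next the number of broken elements grows by at most one. So $\tau_i$ is the sum of a passage time from $i$ to $i+1$ and an independent copy of $\tau_{i+1}$. Also $\varphi_i\ge g_0\varphi_{i+1}$ by (5). Hence
$$
\varphi_0\le\varphi_1\le\dots\le\varphi_n=1,\qquad \varphi_j(s)\ge g(s+\mu)^{n-j}>0 .
\eqno(7)
$$

\textbf{Lemma 1.} \emph{Let $v=1/g-1$. Then}
$$
\frac1{\varphi_0(s)}-1=v(s)\,Q(s+\mu),\qquad
Q(s)=\sum_{\substack{i,k\ge0\\ i+k\le m}}\frac{(-\mu)^i}{i!}\,\frac{d^i}{ds^i}\big(1+v(s)\big)^k .
\eqno(8)
$$

\emph{Proof.} Fix $s>0$. Put $a(z)=\sum_k g_kz^k=g(s+\mu-\mu z)$, $w_i=\varphi_i/\varphi_1-1$ and $W(z)=\sum_{i=2}^nw_iz^{i-2}$. Equations (6) for $1\le i\le m$ say that
$$
(a(z)-z)W(z)\equiv\frac{1-g}{1-z}\pmod{z^m}.
$$
Define the coefficients $c_i$ by
$$
\sum_{i\ge0}c_iz^i=1+\frac z{a(z)-z}=\frac{a(z)}{a(z)-z}=\sum_{k\ge0}z^k\big(1+v(s+\mu-\mu z)\big)^k .
\eqno(9)
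$$
Then $c_0=1$ and $w_n=(1-g)(c_1+\dots+c_m)$. Since $1/\varphi_0=(1+w_n)/g$, we get $1/\varphi_0-1=v\,(c_0+\dots+c_m)$. By Taylor's formula and (9), $c_0+\dots+c_m=Q(s+\mu)$. \qed

\section{Uniqueness of the working time distribution}

The difference of two transforms may oscillate on the real axis. We first find points near which it behaves like an exponential function.

\medskip
\textbf{Lemma 2.} \emph{Let $f\not\equiv0$ be bounded and analytic for $\mathrm{Re}\,s>0$. Then there are $x_0\ge0$ and real $s_k\to\infty$ such that $f(s_k)\ne0$ and $f(s_k+w)/f(s_k)\to e^{-x_0w}$ locally uniformly in $w\in\mathbb C$.}
\medskip

\emph{Proof.} We may assume $|f|\le1/2$. By the Riesz factorization [10, Ch.~II], $f=Be^{-L}$ with $\mathrm{Re}\,L>0$. Here $B$ is the Blaschke product over the zeros $\zeta$ of $f$, counted with multiplicity, and
$$
\sum_\zeta\frac{\mathrm{Re}\,\zeta}{(1+|\zeta|)^2}<\infty,\qquad
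\left|\frac{B'(s)}{B(s)}\right|\le\sum_\zeta\frac{2\,\mathrm{Re}\,\zeta}{|s-\zeta|\,|s+\bar\zeta|}.
$$
By the Julia--Carath\'eodory theorem, $L'(s)$ tends to a finite limit $x_0\ge0$ as $s\to\infty$ with $|\arg s|\le\pi/4$. So it suffices to choose $s_k$ such that $(B'/B)(s_k+w)\to0$ locally uniformly in $w$.

Let $R=2^k$. Call a zero near if $|\zeta-R|\le R/2$, and let $N_k$ be the number of near zeros. A zero is near for at most two values of $k$, so the convergence of the first series gives $\sum N_k2^{-k}<\infty$. We can therefore pass to a subsequence on which $kN_k2^{-k}\to0$.

If $|s-R|\le R/4$ and $\zeta$ is not near, then $|s+\bar\zeta|\ge|s-\zeta|\ge(R+|\zeta|)/10$. Such zeros contribute at most $200\sum\mathrm{Re}\,\zeta/(R+|\zeta|)^2$ to $|B'/B|$. This tends to zero by dominated convergence.

A near zero contributes at most $2/|s-\zeta|$. The average of $\sum_{\rm near}(1+|t-\zeta|)^{-1}$ over $t\in[7R/8,9R/8]$ is $O(kN_k2^{-k})$. Choose $s_k$ in this interval at which the sum does not exceed its average. Then the distance from $s_k$ to the near zeros tends to infinity, and $\sum_{\rm near}|s_k+w-\zeta|^{-1}\to0$ locally uniformly in $w$. \qed

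\medskip
\emph{Proof of Theorem 1.} Let $\tilde G\ne G$, and mark the quantities belonging to $\tilde G$ by a tilde. Apply Lemma 2 to $f=g-\tilde g$. By (5), $K(s)-\tilde K(s)=f(sI-A)$, so Cauchy's formula for a function of a matrix gives
$$
\frac{K(s_k)-\tilde K(s_k)}{f(s_k)}\to e^{x_0A}.
$$
The limit is a nonnegative matrix whose diagonal entries are at least $e^{-\mu x_0}$.

Put $\Delta_i=(\varphi_i-\tilde\varphi_i)/f$, with all functions taken at $s_k$. Subtracting the two systems (5), we get
$$
\Delta_i=\sum_{l=0}^iK_{il}\Delta_{l+1}+\omega_i,\qquad \Delta_n=0,\qquad
\omega_i=\sum_{l=0}^i\frac{K_{il}-\tilde K_{il}}{f}\,\tilde\varphi_{l+1}.
$$
By (7), $0<\tilde\varphi_{l+1}\le\tilde\varphi_{i+1}$ in the last sum. Hence $\omega_i\ge(e^{-\mu x_0}-o(1))\tilde\varphi_{i+1}>0$ for all $i$ when $k$ is large. The matrix $K$ is nonnegative with row sums $g(s_k)<1$, so iterating the system gives $\Delta_j\ge\omega_j>0$. Thus $\varphi_j(s_k)\ne\tilde\varphi_j(s_k)$. \qed

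\section{Restrictions on the lifetime under fast repair}

Here we prove Theorems 2(a) and 3(b). Fix $j$ and $H$. Suppose that, along a sequence $\mu\to\infty$, there are distributions $G=G_\mu$ for which $\tau_j$ has the distribution $H$. Put $\varepsilon=g(\mu)$.

By (7) and Jensen's inequality, $\varphi(\mu)\ge g(2\mu)^n\ge\varepsilon^{2n}$. Since $H$ has no atom at zero, $\varepsilon\to0$. The inequality $x^k/k!\le2^ke^{x/2}$ gives
$$
g_k(s)\le2^kg(\mu/2)\le2^k\sqrt\varepsilon\to0 .
$$
Fix $s>0$. By (6), $\varphi_j(s)-\varphi_0(s)\to0$, so $\varphi_0(s)\to\varphi(s)$.

Replace $z$ by $g_0z$ in (9). The series $a(g_0z)/g_0=1+\sum_{k\ge1}g_kg_0^{k-1}z^k$ tends to $1$ coefficientwise, and therefore $g_0^ic_i\to1$ for each $i$. Hence $Q(s+\mu)\sim g(s+\mu)^{-m}\to\infty$. Now (8) shows that $v(s)\to0$, that is, $g(s)\to1$.

Two decreasing functions of one random variable are nonnegatively correlated, so $g(s)\varepsilon\le g(s+\mu)\le\varepsilon$. Using (8) again, we obtain
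$$
\frac{1-g(s)}{\varepsilon^m}\to\Psi(s),\qquad s>0 .
\eqno(10)
$$
The left side is a Bernstein function, hence so is $\Psi$. For $j=0$ this is Theorem 2(a).

Now let $j\ge2$ and $C=\Psi(1)+1$. By (10) at $s=1$ and the concavity of $1-g$, for large $\mu$ we have $1-g(s)\le Cs\varepsilon^m$ for all $s\ge1$. Take $s=1/(2C\varepsilon^m)$. Then $g(s)\ge1/2$ and $g(s+\mu)\ge\varepsilon/2$, so by (7)
$$
s\varphi(s)\ge\frac{(\varepsilon/2)^{n-j}}{2C\varepsilon^{n-1}}\to\infty .
$$
This is impossible when $\varphi(s)=\lambda/(\lambda+s)$. A change of the time unit shows that only the ratio $\mu/\lambda$ matters, and Theorem 3(b) follows. \qed

\section{Prescribed lifetime for two elements}

We prove Theorem 2(b). For $n=2$, by (8), we have to solve
$$
v(s)\big(2+v(s+\mu)\big)=\Psi(s).
\eqno(11)
$$
We show that (11) has a Bernstein solution $v$. The recursion below is modelled on the Wiener--Hopf identity for ladder heights [11, Ch.~XII].

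First let $\Psi$ be a function (1) with $c=d=0$ and a finite measure $\Pi$. Write the mass of $\Pi$ as $q(q+2)$ with $q\geq0$. For a measure $\chi$ put $\chi^+(dx)=e^{-\mu x}\chi(dx)$, and define
$$
\chi_0=0,\qquad \chi_{i+1}(dx)=\frac{(\Pi+\chi_i*\chi_i^+)(dx)}{q+2+qe^{-\mu x}} .
$$
By induction these measures are nonnegative and increase with $i$. The masses $X_i$ of $\chi_i$ and $Y_i$ of $\chi_i^+$ satisfy
$$
(q+2)X_{i+1}+qY_{i+1}=q(q+2)+X_iY_i .
$$
If $X_i\le q$, then $X_iY_i\le qY_{i+1}$, and so $X_{i+1}\le q$. Thus $\chi_i$ increases to a measure $\chi$ of mass at most $q$, and
$$
(q+2)\chi+q\chi^+=\Pi+\chi*\chi^+ .
$$
Taking transforms, we see that the Bernstein function $v=q-\hat\chi$ solves (11).

For $H\in\mathcal K$ approximate $\Psi$ from below by
$$
\Psi_i(s)=d\cdot i(1-e^{-s/i})+\int_{(1/i,\infty)}(1-e^{-st})\,\Pi(dt).
$$
The corresponding solutions are concave and lie between $0$ and $\Psi/2$. A subsequence of them converges pointwise to a Bernstein solution $v$ of (11). Since $\Psi(0+)=0$ and $\Psi(\infty)=\infty$, equation (11) gives $v(0+)=0$ and $v(\infty)=\infty$. So $g=1/(1+v)$ is the transform of a distribution $G$ on $(0,\infty)$, and $\varphi_0=\varphi$ by Lemma 1. \qed

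\medskip
\textbf{Example.} For $\Psi(s)=s/\lambda$ the solution is
$$
v(s)=\frac{J(s/\mu+1)}{J(s/\mu)},\qquad J(\nu)=\int_0^\infty t^{\nu-1}e^{-(\lambda/\mu)(t^2/2+2t)}\,dt .
$$
Integration by parts shows that this function satisfies (11), and there is no other positive solution. Indeed, for two positive solutions put $V=\max(v,\tilde v)$ and $D=|v-\tilde v|/V$. Then $D(s)=D(s+\mu)V(s+\mu)/(2+V(s+\mu))$. Since $D\le1$ and $V(s)\le s/(2\lambda)$, iteration gives $D=0$.

For two elements $\tau_1$ can also be made exponential. Here $1/\varphi_1(s)-1=(1-g(s))/g(s+\mu)$. This equals $s/\lambda$ when $G$ is the Gompertz law with failure rate $\lambda e^{\mu t}$, and by Theorem 1 only then.

\section{Prescribed lifetime for any number of elements}

We prove Theorems 2(c) and 3(a). Let $H\in\mathcal K$ satisfy (2). Then $s\varphi(s)\to\lambda$ as $s\to\infty$, so $\Psi$ has the form (1) with $c=0$ and $d=1/\lambda$. Put
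$$
\alpha=\frac1n,\qquad \delta=\Big(\frac\lambda\mu\Big)^{1/n},\qquad p(x)=\frac\lambda\mu\,\Pi\big((x/\mu,\infty)\big).
$$
The function $p$ is nonincreasing and vanishes at infinity. As $\mu\to\infty$, both $\delta$ and $\int_0^1p(x)\,dx$ tend to zero. All $o$ and $O$ symbols below refer to this limit.

We take $1/\mu$ as the unit of time. The repair rate becomes $1$ and $\Psi(s)$ becomes $\Psi(\mu s)$. By Lemma 1 it suffices to find $v$ such that
$$
v(s)\,Q(s+1)=\delta^{-n}s\big(1+\hat p(s)\big),\qquad s>0,
\eqno(12)
$$
and $1/(1+v)$ is the transform of a probability density.

Let $\mathcal A_\sigma$ be the space of real measurable functions on $(0,\infty)$ with finite norm
$$
\|f\|_\sigma=\int_0^\infty e^{\sigma x}|f(x)|\,dx+\operatorname*{ess\,sup}_{x>0}\,xe^{\sigma x}|f(x)| .
$$
Since $x(f_1*f_2)=(xf_1)*f_2+f_1*(xf_2)$, this is a Banach algebra under convolution. We identify its elements with their transforms on $s>-\sigma$, and adjoin a unit when we take exponentials, logarithms and inverses by power series. The bounds $xp(x)\le\int_0^1p$ for $x\le1$ and $p(x)\le\int_0^1p$ for $x\ge1$ show that $\|x^ip\|_{-1/2}\to0$ for each $i\ge0$.

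\medskip
\emph{Step 1. Solution of (12).} For $f$ in the closed unit ball of $\mathcal A_{-1/2}$ put
$$
y_0(x)=-\frac{m^2}n\cdot\frac{1-e^{-x}}{x(e^x+m)},\qquad y(x)=y_0(x)+\frac{f(x)}{e^x+m},
$$
$$
\hat\gamma(s)=(1+s)^{-\alpha}e^{\hat y(s)},\qquad v(s)=\frac{s(1+\hat p(s))}{\delta(1+s)\hat\gamma(s)} .
\eqno(13)
$$
We have $y_0\in\mathcal A_{1/2}$ and $\|y-y_0\|_{1/2}\le\|f\|_{-1/2}$. Also $(1+s)^{-\alpha}$ is the transform of $x^{\alpha-1}e^{-x}/\Gamma(\alpha)\in\mathcal A_{1/2}$. So $y$ and $\gamma$ are bounded Lipschitz functions of $f$ with values in $\mathcal A_{1/2}$. Next,
$$
\frac1{\delta v}=\Big(1+\frac1s\Big)\frac{\hat\gamma}{1+\hat p},\qquad
\kappa:=\frac{v'}v=\frac1s-\frac{1-\alpha}{1+s}+\frac{\hat p\,'}{1+\hat p}-\hat y\,' .
$$
The functions $1/s$ and $1/(1+s)$ belong to $\mathcal A_{-1/2}$, and multiplication by $x^i$ maps $\mathcal A_{1/2}$ boundedly into $\mathcal A_{-1/2}$. Hence, for large $\mu$, the functions $1/(\delta v),\kappa,\kappa',\dots,\kappa^{(m-1)}$ are bounded Lipschitz functions of $f$ with values in $\mathcal A_{-1/2}$. The constants depend only on $n$.

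By (8), $Q-v^m$ is a linear combination of the derivatives $(v^l)^{(i)}$ with $0\le l<m$ and $0\le i\le m$. Each of them equals $v^l$ times a polynomial in $\kappa,\dots,\kappa^{(m-1)}$. Therefore
$$
Q=v^m(1+R_f),
$$
where $R_f$ is $1/v$ times a fixed polynomial in $1/v,\kappa,\dots,\kappa^{(m-1)}$. In $\mathcal A_{-1/2}$, both the norm of $R_f$ and its Lipschitz constant with respect to $f$ are $O(\delta)$. For large $\mu$ the map
$$
\hat f\mapsto m\log(1+\hat p)+\log(1+R_f)
$$
is thus a contraction of the unit ball into itself. From now on $f$ is its fixed point. Note that $\|f\|_{-1/2}\to0$.

Taking the transform of $(1+me^{-x})y(x)$, we find
$$
\hat y(s)+m\hat y(s+1)=\frac{m^2}n\log\frac{s+1}{s+2}+\hat f(s+1).
$$
Since $m-(1-\alpha)=m(1-\alpha)=m^2/n$, formula (13) gives
$$
v(s)v(s+1)^m=\delta^{-n}s(1+\hat p(s))\,(1+\hat p(s+1))^me^{-\hat f(s+1)}
=\frac{\delta^{-n}s(1+\hat p(s))}{1+R_f(s+1)} .
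$$
This is (12).

\medskip
\emph{Step 2. The function $h$.} Define $\gamma_0\in\mathcal A_{1/2}$ by $\hat\gamma_0=(1+s)^{-\alpha}e^{\hat y_0}$. We have $\ell=y_0+(1-\alpha)(1-e^{-x})/x$, and the transform of $(1-e^{-x})/x$ is $\log(1+1/s)$. So (3) means that $\hat h=(1+1/s)\hat\gamma_0$, or
$$
h(x)=\gamma_0(x)+\int_0^x\gamma_0(t)\,dt .
$$
On the other hand, (3) gives directly
$$
h(x)=\frac{x^{\alpha-1}}{\Gamma(\alpha)}+\frac{x^{\alpha-1}}{\Gamma(\alpha)}*\sum_{i\ge1}\frac{\ell^{*i}}{i!}.
$$
Since $0<\ell\le1$, the second term here is continuous, nonnegative and bounded on bounded intervals. The first formula shows that $h(x)\to h_\infty=e^{\hat y_0(0)}>0$ as $x\to\infty$. Consequently, with $C$ depending only on $n$,
$$
C^{-1}(1+x^{\alpha-1})\le h(x)\le C(1+x^{\alpha-1}),\qquad x>0 .
\eqno(14)
$$
For $\psi\in\mathcal A_0$, splitting the integral at $x/2$ gives
$$
\int_0^x|\psi(t)|(x-t)^{\alpha-1}dt\le\|\psi\|_0\Big(\frac x2\Big)^{\alpha-1}+\frac{2\|\psi\|_0}x\cdot\frac{(x/2)^\alpha}\alpha .
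$$
Together with (14) this yields
$$
(|\psi|*h)(x)\le C'\|\psi\|_0\,h(x),\qquad x>0 .
\eqno(15)
$$

\medskip
\emph{Step 3. Positivity.} Let $p_1=\max(p-p(1),0)$, and let $\Pi_1$ be the nonnegative measure $-dp$ on $(1,\infty)$. Its mass is $p(1)$, and $s\hat p=s\hat p_1+p(1)-\hat\Pi_1$. By (13),
$$
\frac1{1+v}=\frac N{M-\hat\Pi_1},\qquad N=\delta(1+s)\hat\gamma,\qquad M=s+(1+s)\hat r,
\eqno(16)
$$
where
$$
\hat r=\delta\hat\gamma+\hat p_1+\frac{p(1)-\hat p_1}{1+s},\qquad \|r\|_{1/2}\to0 .
$$
We show that $1/M$ and $N/M$ are transforms of positive functions. As is customary in renewal theory, we first divide out the zero of $M$ near the origin.

We have $M(0)=\delta\hat\gamma(0)+p(1)>0$, and $M(s)-s\to0$ uniformly on $[-1/4,0]$. So for large $\mu$ there is $\theta\in(0,1/4)$ with $M(-\theta)=0$, that is,
$$
\theta=(1-\theta)\hat r(-\theta).
\eqno(17)
$$
In particular $\theta\to0$. Put
$$
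\rho(x)=r(x)-(1-\theta)\int_x^\infty e^{\theta(t-x)}r(t)\,dt .
$$
The integral is at most $e^{-x/2}\|r\|_{1/2}$ in absolute value, so $\|\rho\|_{1/4}\to0$. Its transform is $(\hat r(-\theta)-\hat r(s))/(s+\theta)$, and (17) gives $M=(s+\theta)(1+\hat\rho)$. Since $\hat\gamma=\hat\gamma_0e^{\hat y-\hat y_0}$ and $\|y-y_0\|_{1/2}\to0$, we obtain
$$
\frac1M=\frac{1+\hat\rho_1}{s+\theta},\qquad
\frac NM=\delta\,\frac{(1+s)\hat\gamma_0}{s+\theta}\,(1+\hat\rho_2),\qquad
\|\rho_1\|_{1/4}+\|\rho_2\|_{1/4}\to0 .
$$

Thus $1/M$ is the transform of $e^{-\theta x}\big(1+\int_0^xe^{\theta t}\rho_1(t)\,dt\big)$, which is positive for large $\mu$. Similarly $N/M$ is the transform of $\delta e^{-\theta x}(h_\theta+h_\theta*\psi)(x)$, where
$$
h_\theta(x)=e^{\theta x}\gamma_0(x)+(1-\theta)\int_0^xe^{\theta t}\gamma_0(t)\,dt,\qquad \psi(x)=e^{\theta x}\rho_2(x).
$$
Here $\|\psi\|_0\to0$. From $e^{\theta x}-1\le\theta xe^{x/4}$ and $\gamma_0\in\mathcal A_{1/2}$ we get $\sup_x|h_\theta(x)-h(x)|=O(\theta)$. By (14) and (15), $N/M$ is therefore the transform of
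$$
(1+o(1))\,\delta e^{-\theta x}h(x),
\eqno(18)
$$
where $o(1)$ is uniform in $x>0$. This function is also positive for large $\mu$.

For $s\ge0$ we now have $0\le\hat\Pi_1(s)/M(s)\le p(1)/M(0)<1$. So (16) expands as
$$
\frac1{1+v}=\frac NM\sum_{i\ge0}\Big(\frac{\hat\Pi_1}M\Big)^i .
$$
The right side is the transform of a positive function with integral $N(0)/(M(0)-p(1))=1$. We take this function as the density of $G$. By (12) and Lemma 1, after the return to the original time unit $\tau_0$ has the distribution $H$. Theorem 2(c) is proved.

Finally, let $H(t)=1-e^{-\lambda t}$. Then $p=0$, so the construction depends only on $n$ and $\mu/\lambda$, and the density of $G$ is the function (18) itself. By (17), $\theta=(1-\theta)\delta\hat\gamma(-\theta)\sim\delta h_\infty$. Putting $x=\mu t$ and $\vartheta=\mu\theta$ gives (4). Uniqueness follows from Theorem 1, and Theorem 3(a) is proved. \qed

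\bigskip
\begin{center}
\textbf{Literature}
\end{center}

1. Gnedenko B.V., Belyaev Yu.K., Soloviev A.D. Mathematical Methods of Reliability Theory. Academic Press, New York, 1969.

2. \c{C}inlar E., Disney R.L. Stream of overflows from a finite queue // Operations Research. 1967. V. 15, N 1. pp. 131--134.

3. Vanderperre E.J. On the reliability of a renewable multiple cold standby system // Mathematical Problems in Engineering. 2005. N 3.

4. Golovastova E.A. Reliability analysis of the system lifetime with $n$ working elements and repairing device under condition of the element's fast repair // 2021. URL: https://arxiv.org/abs/2101.07260

5. Soloviev A.D. Asymptotic distribution of the lifetime of a duplicated element // Izvestiya AN SSSR, Tekhnicheskaya Kibernetika. 1964. N 5 (in Russian).

6. Kovalenko I.N. On the class of limit distributions for thinning currents of homogeneous events // Lithuanian Mathematical Journal. 1965. V. 5, N 4. pp. 569--573 (in Russian).

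7. Klebanov L.B., Maniya G.M., Melamed I.A. A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables // Theory of Probability and Its Applications. 1985. V. 29, N 4. pp. 791--794.

8. Meilijson I. Estimation of the lifetime distribution of the parts from the autopsy statistics of the machine // Journal of Applied Probability. 1981. V. 18, N 4. pp. 829--838.

9. Schilling R.L., Song R., Vondra\v{c}ek Z. Bernstein Functions: Theory and Applications. 2nd ed. De Gruyter, Berlin, 2012.

10. Garnett J.B. Bounded Analytic Functions. Academic Press, New York, 1981.

11. Feller W. An Introduction to Probability Theory and Its Applications. V. II. 2nd ed. Wiley, New York, 1971.

\end{document}
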